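# On the Inconsistency of Model Selection by Stochastic Complexity for Unrealizable Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the classification model of least stochastic complexity predicts well when the rule is unrealizable. Failures have been proved for specially constructed hypothesis classes. We show that failure is typical of the standard ones. For classes of finite VC dimension we prove that future prediction errors *shorten* the present description of the data. Consequently, selection by stochastic complexity is inconsistent in every identifiable hierarchy of models which learns more slowly than the realizable rate by more than a logarithmic factor. We prove inconsistency for threshold networks with any fixed number of hidden units, on Gaussian inputs, for every Hölder continuous target whose best network is unique and nonconstant. The criterion keeps a number of pure noise inputs proportional to the sample size. For the perceptron at low noise we solve the selection problem exactly. The selected dimension is the one at which the data become linearly separable, and the prediction error is this dimension divided by the sample size. For two well separated Gaussian classes the error is asymptotically $e=2.718\ldots$ times the Bayes error.

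**Keywords:** stochastic complexity, model selection, unrealizable rules, thermodynamic limit

## 1. Introduction

The minimum description length principle recommends, among competing models, the one of least stochastic complexity (Rissanen, 1986). For realizable rules this advice is well founded, since the stochastic complexity bounds the cumulative prediction error (Haussler, et al., 1994). Meir & Merhav (1995) studied unrealizable rules, using the likelihood derived from the 0-1 loss. They asked whether the models which compress best also predict best. They also pointed to the thermodynamic limit, in which the dimension $d$ grows in proportion to the sample size $n$, as the main gap in the theory.

Grünwald & Langford (2007) showed that the answer can be negative. They constructed a countable set of classifiers, a prior and a distribution for which the selected classifier stays suboptimal forever. Zhu & Srebro (2025) and Zhu, et al. (2026) determined the exact worst case error of related rules. In these lower bounds the prior and the distribution are designed together to defeat the learner, so they do not say what happens for a standard model with its standard prior. Kearns, et al. (1997) observed overfitting at moderate sample sizes for unions of intervals. Grünwald & van Ommen (2017) exhibited it experimentally in linear regression, and traced it to a mixture which compresses better than its best component. To our knowledge inconsistency has not been proved for the perceptron, or for any standard network, on Gaussian data.

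We establish three results.

1. *Slow learning forces inconsistency.* The stochastic complexity lies below the code length of the best hypothesis by a weighted sum of all future excess errors, less a term of order $d\log(n/d)$ (Theorem 1). Selection therefore fails whenever the excess error in the thermodynamic limit exceeds a constant times $\log\alpha/\alpha$, where $\alpha=n/d$ (Theorem 2).
2. *Standard networks fail.* Offered a list of irrelevant inputs, the criterion keeps at least $cn$ of them and its error stays above the optimum (Theorem 3). For the perceptron, no rotation invariant method of prediction can repair the damage (Theorem 4).
3. *At low noise the failure obeys an exact law.* The criterion selects the threshold of linear separability. For two Gaussian classes with small Bayes error $\lambda^*$ it keeps about $e\lambda^*n$ inputs and errs with probability about $e\lambda^*$. For other distributions the factor can be arbitrarily large (Theorem 5).

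Section 2 defines the models and the selection rule. Section 3 relates the stochastic complexity to the prediction error, and section 4 draws the consequences for model selection. Networks are treated in section 5 and the low noise limit in section 6. Section 7 discusses the results. Two lemmas on random linear inequalities are proved in the appendices.

## 2. Definitions and Models

The examples are i.i.d. pairs consisting of an instance and a label $y=\pm1$. The label may be a deterministic or a random function of the instance. For a hypothesis $h$, let $\lambda(h)$ be its probability of error and $\Lambda_n(h)$ its number of errors on the first $n$ examples. Let $\rho(h,h')$ be the probability that $h$ and $h'$ disagree.

A *model* is a hypothesis space $\mathcal H$ with a prior $P_{\mathcal H}$. We put $\lambda^*=\inf_{\mathcal H}\lambda$ and make the usual measurability assumptions. As in Meir & Merhav (1995), the likelihood of $h$ at inverse temperature $\beta>0$ is $e^{-\beta\Lambda_n(h)}/z_\beta^n$, where $z_\beta=1+e^{-\beta}$. The stochastic complexity is

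$$L_n(\beta)=-\log\int dP_{\mathcal H}(h)\,e^{-\beta\Lambda_n(h)}+n\log z_\beta. \tag{1}$$

The posterior $Q_n$ is proportional to $e^{-\beta\Lambda_n}P_{\mathcal H}$. The *Gibbs error* is $\int\lambda\,dQ_n$, and the *vote* is the classifier $\operatorname{sgn}\int h\,dQ_n$.

Let $H$ be the binary entropy, with natural logarithms. We shall often use

$$\beta t+\log z_\beta\ge H(t)\qquad(0\le t\le1). \tag{2}$$

For $t=\lambda^*\in(0,\frac12)$ equality holds at $\beta^*=\log((1-\lambda^*)/\lambda^*)$. Thus $nH(\lambda^*)$ is the code length of a learner who is handed the best hypothesis.

ASSUMPTION 1. The VC dimension of $\mathcal H$ is at most $d$, where $d\ge1$. For some constant $b$,

$$P_{\mathcal H}\{h':\rho(h,h')\le\delta\}\ge(\delta/2)^{bd}\qquad(h\in\mathcal H,\ 0<\delta\le1). \tag{3}$$

This says that the prior neglects no part of $\mathcal H$. We verify it for the usual priors on networks in section 5.

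A *hierarchy* is a sequence of models $(\mathcal H_k,P_k)$, $k\ge1$, which satisfy Assumption 1 with dimensions $d_k$ and a common $b$, and which share the same $\lambda^*\in(0,\frac12)$. The first model is therefore as accurate as any other. We call the hierarchy *identifiable* if the following holds.

ASSUMPTION 2. There is a hypothesis $h^*$ with $\lambda(h^*)=\lambda^*$ such that, for every $\delta>0$,
$$\inf\{\lambda(h):h\in\textstyle\bigcup_k\mathcal H_k,\ \rho(h,h^*)>\delta\}>\lambda^*.$$

To encode the index $k$, fix weights $\omega_k\ge e^{-d_k}$ with $\sum_k\omega_k\le1$. When $d_k\ge k$ one may take $1/(k(k+1))$ or $2^{-k}$. Let $L_{n,k}$ be the stochastic complexity of model $k$. Choose $\beta_k$, as a function of the curve $L_{n,k}(\cdot)$, so that $L_{n,k}(\beta_k)\le\inf_\beta L_{n,k}(\beta)+1$. The selected model $\hat k$ attains

$$\hat L=\min_k\,[L_{n,k}(\beta_k)+\log(1/\omega_k)], \tag{4}$$

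and $\hat Q$ denotes its posterior at $\beta_{\hat k}$.

The word *eventually* means "almost surely, for all sufficiently large $n$". The letters $c,C$ denote positive constants which do not depend on $n$ or $k$ and may change from line to line. We write $Z$ for a standard normal variable, and $\phi,\Phi$ for its density and distribution function.

## 3. Bounds Relating Compression and Prediction

Fix a model and a value of $\beta$. Let $\varepsilon_n$ be the expected Gibbs error, and put

$$F_n=-E\log\int dP_{\mathcal H}\,e^{-\beta\Lambda_n},\qquad I_n=\frac{F_{n+1}-F_n}{\beta},\qquad t_n=\frac1n\frac{\partial F_n}{\partial\beta}=\frac1nE\int\Lambda_n\,dQ_n .$$

If $K_n$ is the expected relative entropy of $Q_n$ with respect to the prior, the definition of $Q_n$ gives

$$F_n=\beta nt_n+K_n. \tag{5}$$

The first lemma bounds $\varepsilon_n$ on both sides in terms of $I_n$ and $t_n$, which are determined by the expected stochastic complexity. Its proof follows the effect of adding one example, a familiar device (Levin, et al., 1990). Watanabe (2010) gives related asymptotic identities for analytic models.

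LEMMA 1. *Let $\gamma=1/\beta-1/(e^\beta-1)$, so that $0<\gamma<\frac12$. For every model,*

$$\gamma(\varepsilon_n-t_{n+1})\le I_n-t_{n+1}\le(1-\gamma)(\varepsilon_n-t_{n+1}), \tag{6}$$

$$\varepsilon_n-t_{n+1}\ge\frac{1-e^{-\beta}}2\,E\iint\rho(h,h')\,dQ_n(h)\,dQ_n(h'). \tag{7}$$

PROOF. Let $p$ be the $Q_n$-mass of the hypotheses which err on example $n+1$. Put $\chi_u=1-p+pe^{-u}$ and $p_u=pe^{-u}/\chi_u$. Then $Ep_0=\varepsilon_n$ and
$$\beta I_n=-E\log\chi_\beta=E\int_0^\beta p_u\,du.$$
The $Q_{n+1}$-mass of the same hypotheses is $p_\beta$, so $Ep_\beta=t_{n+1}$ by exchangeability. Direct calculation gives

$$p_0-p_\beta=\frac{(1-e^{-\beta})p(1-p)}{\chi_\beta},\qquad p_u-p_\beta=(p_0-p_\beta)\,\frac{e^{-u}-e^{-\beta}}{(1-e^{-\beta})\chi_u}. \tag{8}$$

Since $e^{-u}\le\chi_u\le1$, the average of the last fraction over $u\in[0,\beta]$ lies between $\gamma$ and $1-\gamma$. This proves (6). The first identity in (8) proves (7), because $2Ep(1-p)=E\iint\rho\,dQ_ndQ_n$. $\square$

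Put $m_n=E\min_{\mathcal H}\Lambda_n$ and $\Delta_n=d\log(2+n/d)$. The next estimate is standard.

LEMMA 2. *Under Assumption 1 there is an absolute constant $C$ such that*

$$0\le K_n\le F_n-\beta m_n\le C(b+\beta)\Delta_n. \tag{9}$$

PROOF. The middle inequality follows from (5) and $nt_n\ge m_n$. For the last one, let $\delta=\min(1,d/n)$. Let $U$ be the largest number of examples on which two hypotheses at distance at most $\delta$ disagree. Integrating only over the $\delta$-ball around a minimizer of $\Lambda_n$ gives
$$F_n\le\beta m_n+\beta EU+bd\log(2/\delta).$$
If $n\le d$ then $U\le d$. Otherwise, by Sauer's lemma, the disagreement sets have at most $(en/d)^{2d}$ traces on the sample. Symmetrization and the maximal inequality for finitely many Rademacher sums then give
$$EU\le n\delta+4\sqrt{EU\cdot d\log(en/d)}.$$
Hence $EU\le18\,d\log(en/d)$. $\square$

In realizable learning, past errors lengthen the description of the data. We now show that future errors shorten it.

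THEOREM 1. *Under Assumption 1, for every distribution of the examples, every $\beta>0$ and every $n\ge1$,*

$$EL_n(\beta)\le n(\beta\lambda^*+\log z_\beta)-\beta\gamma\sum_{m\ge n}\Big(\frac nm\Big)^{1-\gamma}(\varepsilon_m-\lambda^*)+C\Delta_n, \tag{10}$$

*where $C$ depends only on $b$ and $\beta$. At $\beta=\beta^*$ the first term is $nH(\lambda^*)$.*

PROOF. Put $G_m=\beta m\lambda^*-F_m$. The lower bound in (6) and the identity (5) give

$$\begin{aligned}G_{m+1}-G_m&=\beta(\lambda^*-I_m)\le\beta(1-\gamma)(\lambda^*-t_{m+1})-\beta\gamma(\varepsilon_m-\lambda^*)\\&=(1-\gamma)\frac{G_{m+1}+K_{m+1}}{m+1}-\beta\gamma(\varepsilon_m-\lambda^*).\end{aligned}$$

Therefore
$$G_m\ge\frac{m+\gamma}{m+1}G_{m+1}+\beta\gamma(\varepsilon_m-\lambda^*)-\frac{K_{m+1}}{m+1}.$$
The products $a_m=\prod_{j=n}^{m-1}\frac{j+\gamma}{j+1}$ satisfy
$$\Big(\frac nm\Big)^{1-\gamma}\le a_m\le\Big(\frac{n+1}{m+1}\Big)^{1-\gamma},$$
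because $(1-t)^{1-\gamma}\le1-(1-\gamma)t\le e^{-(1-\gamma)t}$ for $t=1/(j+1)$. Iterating from $n$ to $n'$ yields
$$G_n\ge a_{n'}G_{n'}+\beta\gamma\sum_{m=n}^{n'-1}a_m(\varepsilon_m-\lambda^*)-\sum_{m=n}^{n'-1}\frac{a_mK_{m+1}}{m+1}.$$
Since $m_{n'}\le n'\lambda^*$, Lemma 2 gives $G_{n'}\ge-C\Delta_{n'}$, so $\liminf_{n'} a_{n'}G_{n'}\ge0$. It also gives $K_{m+1}\le C[\Delta_n+d\log((m+1)/n)]$, so the last sum is at most $C\Delta_n$. Let $n'\to\infty$ and use $\varepsilon_m\ge\lambda^*$. $\square$

For particular models it is easier to bound $m_n$ directly. Inequality (7) yields the following bound, which is of the type of Sudakov's minoration (see Ledoux & Talagrand, 1991).

LEMMA 3. *Suppose that $\lambda\le\bar\lambda$ on $\mathcal H'\subset\mathcal H$. Suppose also that some probability measure $P'$ on $\mathcal H'$ satisfies $P'\{h':\rho(h,h')\le\delta\}\le e^{-D}$ for all $h\in\mathcal H'$, where $3\le D\le n\delta$. Then*
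$$m_n\le n\bar\lambda-\tfrac18\sqrt{n\delta D}.$$

PROOF. Work in the model $(\mathcal H',P')$ with $\beta=\sqrt{D/(n\delta)}\le1$. Put $\Gamma_j=j\bar\lambda-E\min_{\mathcal H'}\Lambda_j$. This sequence is nondecreasing, since a minimizer of $\Lambda_j$ errs on the next example with probability at most $\bar\lambda$. Jensen's inequality gives $F_j\le\beta j\bar\lambda$. By (5), $K_{n-1}\le\beta\Gamma_{n-1}\le\beta\Gamma_n$.

If $P'(B)\le e^{-D}$, the relative entropy of any $Q$ with respect to $P'$ is at least $DQ(B)-\log2$. Applying this to $\delta$-balls gives
$$E\iint\rho\,dQ_{n-1}dQ_{n-1}\ge\delta\Big(1-\frac{\beta\Gamma_n+\log2}{D}\Big).$$
If $\beta\Gamma_n\ge D/4$, then $\Gamma_n\ge\frac14\sqrt{n\delta D}$. Otherwise the right hand side is at least $\delta/2$, and (7) gives $\Gamma_n\ge n(\varepsilon_{n-1}-t_n)\ge n\beta\delta/8$. $\square$

## 4. Model Selection in the Thermodynamic Limit

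We first show that a model which compresses better than the best hypothesis must predict worse. As in Schwartz (1965), we bound the numerator and the denominator of the posterior separately. For a set $A$ of pairs $(k,h)$, the definitions give

$$\hat Q(A)\le e^{\hat L}\,T(A),\qquad T(A)=\sum_k\omega_k\int_{(k,h)\in A}dP_k(h)\,\sup_{\beta>0}\frac{e^{-\beta\Lambda_n(h)}}{z_\beta^n}. \tag{11}$$

LEMMA 4. *In an identifiable hierarchy, suppose that some deterministic sequence $k(n)$ satisfies*

$$\limsup_n\frac1n\big[EL_{n,k(n)}(\beta^*)+d_{k(n)}\big]<H(\lambda^*). \tag{12}$$

*Then there is $c>0$ such that eventually $\hat L\le n(H(\lambda^*)-c)$ and $\int\lambda\,d\hat Q\ge\lambda^*+c$.*

PROOF. Replacing one example changes $L_{n,k}(\beta^*)$ by at most $\beta^*$. The bounded differences inequality and the Borel-Cantelli lemma give $\hat L\le n(H(\lambda^*)-c_0)$ eventually, for some $c_0>0$.

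Let $A=\{(k,h):\rho(h,h^*)\le\delta\}$ with $\delta<1$, and put $u=\frac12\log(1/\delta)$. Concavity and symmetry of $H$, together with (2), give
$$|H(t)-H(t')|\le H(|t-t'|)\le u|t-t'|+\sqrt\delta .$$
Let $N(h)$ be the number of examples on which $h$ and $h^*$ disagree. By (2), the supremum in (11) is at most
$$e^{-nH(\Lambda_n(h)/n)}\le e^{-nH(\Lambda_n(h^*)/n)}\,e^{uN(h)+n\sqrt\delta}.$$
On $A$ we have $Ee^{uN(h)}\le(1+\delta e^u)^n\le e^{n\sqrt\delta}$. Hence
$$E\big[e^{nH(\Lambda_n(h^*)/n)}T(A)\big]\le e^{2n\sqrt\delta}.$$
Markov's inequality, the Borel-Cantelli lemma and the law of large numbers give $T(A)\le e^{-n(H(\lambda^*)-4\sqrt\delta)}$ eventually. If $4\sqrt\delta<c_0$, then $\hat Q(A)\to0$ by (11). Assumption 2 completes the proof. $\square$

THEOREM 2. *There is a constant $C_0=C_0(b,\lambda^*)$ with the following property. In an identifiable hierarchy, let $k(n)$ satisfy $n/d_{k(n)}\to\alpha\in(0,\infty)$. Let $\varepsilon_{m,k}$ be the expected Gibbs error of model $k$ at $\beta^*$ after $m$ examples. If*

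$$\liminf_n\ \frac1n\sum_{m=n}^{2n-1}(\varepsilon_{m,k(n)}-\lambda^*)>C_0\,\frac{\log(2+\alpha)}{\alpha}, \tag{13}$$

*then for some $c>0$ the Gibbs error of the selected model is eventually at least $\lambda^*+c$.*

PROOF. In (10) keep only the terms with $m<2n$, whose weights are at least $\frac12$. Since $d\le2\Delta_n$, condition (13) with $C_0=2(C+2)/(\beta^*\gamma)$ implies (12). $\square$

One value of $\alpha$ suffices. Consistent selection therefore requires the large models to learn at the rate $1/\alpha$ typical of realizable rules, up to a logarithm. Any slower power law makes the criterion fail.

The same conclusion holds if $k$ and $\beta$ are integrated out, with a continuous positive prior density for $\beta$. Indeed, (11) remains true when $\hat L$ is the code length of the full mixture. Since $|\partial L_{n,k}/\partial\beta|\le n$, the upper bound on $\hat L$ increases by only $O(\log n)$.

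## 5. Networks with Irrelevant Inputs

From now on the instance is $(x,z_1,z_2,\ldots)$, where the $z_j$ are independent standard normal variables, independent of $(x,y)$. Model $k$ sees $x$ and $z_1,\ldots,z_{k-1}$. The models are nested, and $d_k$ is proportional to $k$.

All weight vectors have the uniform prior on the unit sphere. For threshold units this is equivalent to independent standard normal weights. We use the elementary bounds

$$(\theta/2\pi)^k\le\text{mass of a cap of angle }\theta\text{ in }S^{k-1}\le\sin^{k-1}\theta\qquad(0<\theta\le\pi/2). \tag{14}$$

Suppose that an input vector $\xi$ satisfies $\Pr(|w\cdot\xi|\le t)\le Ct$ and $E|w\cdot\xi|\le C$ for all unit vectors $w$ and all $t>0$. Taking $t=\|w-w'\|^{1/2}$ gives

$$\Pr(\operatorname{sgn}w\cdot\xi\ne\operatorname{sgn}w'\cdot\xi)\le\Pr(|w\cdot\xi|\le t)+\Pr(|(w-w')\cdot\xi|\ge t)\le2C\|w-w'\|^{1/2}. \tag{15}$$

Together, (14) and (15) imply (3) for networks with a fixed number of such units.

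The mechanism of failure is as follows. Near the optimal decision boundary the two labels are about equally likely. Moving the boundary by noise of size $\tau$ therefore costs much less than $\tau$ in true error. Choosing the best of the many available noises gains about $\sqrt{\tau/\alpha}$ in training error. In fixed dimension this balance underlies the cube root asymptotics of Kim & Pollard (1990).

To state this precisely, let $a(x)$ be a real function and let $h^+(x),h^-(x)$ be classifiers. Define $h_t(x)=h^+(x)$ if $a(x)+t>0$, and $h_t(x)=h^-(x)$ otherwise.

LEMMA 5. *Consider an identifiable hierarchy of the above form. Suppose that for all small $\tau>0$ and all $k$, the space $\mathcal H_{k+1}$ contains the classifiers $h_{\tau u\cdot z}(x)$, $u\in S^{k-1}$. Suppose also that for some $s>0$ and all small $\tau$,*

$$E\lambda(h_{\tau Z})\le\lambda^*+C\tau^{1+s},\qquad\Pr\big(|a(x)|<\tau,\ h^+(x)\ne h^-(x)\big)\ge c\tau. \tag{16}$$

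*Then there is $c'>0$ such that eventually $\hat k\ge c'n$ and $\int\lambda\,d\hat Q\ge\lambda^*+c'$.*

PROOF. Each of these classifiers has error $E\lambda(h_{\tau Z})$. Those indexed by $u$ and $u'$ disagree when the event in (16) occurs, $u\cdot z>1$ and $u'\cdot z<-1$. If $u\cdot u'\le\frac12$, their distance therefore exceeds $\delta=c_1\tau$ for a constant $c_1>0$. By (14), the set of $u'$ with $u\cdot u'>\frac12$ has mass at most $e^{-k/8}$ for large $k$.

Take $k=\lceil n/\alpha\rceil$ and $\tau=c_2\alpha^{-1/(1+2s)}$, with $c_2$ small and then $\alpha$ large. For large $n$, Lemma 3 applies with $D=k/8$. In model $k+1$ it gives

$$\frac{m_n}n\le\lambda^*+C\tau^{1+s}-c\sqrt{\tau/\alpha}\le\lambda^*-c_3\,\alpha^{-\frac{1+s}{1+2s}}, \tag{17}$$

where $c_3$ does not depend on $\alpha$. By Lemma 2, the left hand side of (12) is at most
$$H(\lambda^*)-c_3\beta^*\alpha^{-\frac{1+s}{1+2s}}+C\,\frac{\log(2+\alpha)}\alpha .$$
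This is less than $H(\lambda^*)$ for large $\alpha$, so Lemma 4 applies.

It remains to bound $\hat k$. Given $\eta\in(0,\lambda^*)$, the VC inequality provides $c'>0$ such that eventually $\Lambda_n\ge n(\lambda^*-\eta)$ throughout $\mathcal H_{\lceil c'n\rceil}$. By (2), every model with $k\le c'n$ then has stochastic complexity at least $nH(\lambda^*-\eta)$ at every $\beta$. For small $\eta$ this exceeds the bound on $\hat L$ in Lemma 4. $\square$

A *threshold network* consists of $J$ affine threshold units followed by an arbitrary Boolean function of their outputs. We fix $J$ and give the Boolean function the uniform prior. The bias of a unit is counted among its weights.

THEOREM 3. *Let $x$ be a standard normal vector of any fixed dimension, and let $f(x)=E[y\mid x]$ be Hölder continuous. Suppose that the best threshold network in $\mathcal H_1$ is unique up to null sets and is not constant. Then there is $c>0$ such that eventually $\hat k\ge cn$ and the Gibbs error of the selected model is at least $\lambda^*+c$.*

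PROOF. We first check the assumptions of section 2. Sauer's lemma, applied to each unit, shows that $\mathcal H_k$ has VC dimension at most $Ck$. For $\xi=(1,x,z_1,\ldots,z_{k-1})$ and a unit vector $w$, the variable $w\cdot\xi$ is normal with second moment 1. The densities of such variables are uniformly bounded on $[-\frac14,\frac14]$. Thus (15), and with it Assumption 1, holds.

By (15), $\mathcal H_1$ is compact in the metric $\rho$. Its unique minimizer $h^*$ therefore satisfies Assumption 2 within $\mathcal H_1$. For fixed $z$, a network in $\mathcal H_k$ is a network in $\mathcal H_1$ with shifted biases. Hence $\lambda^*$ is the same in every model. Moreover, if $\rho(h,h^*)>\delta$, then with probability at least $\delta/2$ over $z$ the shifted network is at distance more than $\delta/2$ from $h^*$. This gives Assumption 2 for the whole hierarchy.

We have $\lambda^*>0$, since the continuous function $f$ cannot equal the nonconstant $h^*$ almost everywhere. We have $\lambda^*<\frac12$, since otherwise $-h^*$ would be another minimizer.

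We now verify (16). The hyperplanes of the units of $h^*$ divide the space into cells, and some two cells with a common facet carry different labels. Write the hyperplane of that facet as $a(x)=0$, where $a$ is affine with unit gradient. Obtain $h^+$ and $h^-$ by freezing all units with this hyperplane at their values on its positive and negative sides. Then $h_0=h^*$ almost everywhere, and the classifiers of Lemma 5 are networks in $\mathcal H_{k+1}$. Since $h^+\ne h^-$ near an interior point of the facet, the second condition in (16) holds.

For the first condition, let $j(v)$ be the density of $a(x)$ at $v$, multiplied by $E[f(x)(h^+(x)-h^-(x))\mid a(x)=v]$. Then
$$\lambda(h_t)-\lambda^*=-\frac12\int_{-t}^0j(v)\,dv.$$
Let $s\le1$ be a Hölder exponent of $f$. Passing from $a(x)=0$ to $a(x)=v$ translates the conditional law of $x$ by a vector of length $|v|$. This changes $f$ by $O(|v|^s)$. It changes the output of each remaining unit with probability $O(|v|)$, because that unit is constant or has a different hyperplane. As $j$ is bounded, $|j(v)-j(0)|\le C|v|^s$ for all $v$. Hence
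$$|\lambda(h_t)-\lambda^*+\tfrac12j(0)t|\le C|t|^{1+s}.$$
The linear term vanishes on averaging over $t=\tau Z$, and Lemma 5 applies. $\square$

For the perceptron we can say more. Let $x$ be real, and let $\mathcal H_k$ consist of the classifiers $\operatorname{sgn}(w\cdot(x,z_1,\ldots,z_{k-1}))$ with $w\in S^{k-1}$. Here $d_k=k$. Everything depends only on the signed examples $\xi=y\,(x,z_1,z_2,\ldots)$. The first coordinate of $\xi$ is the *margin* $M=yx$. The others are standard normal and independent of $M$.

Assume that $M$ has finite variance and a bounded density $q$, and that for some $s>0$

$$0<\Pr(M<0)<\tfrac12,\qquad\liminf_{t\downarrow0}q(t)>0,\qquad0\le q(t)-q(-t)\le Ct^s\quad(t>0). \tag{18}$$

These conditions hold for two Gaussian classes, $x\sim N(\mu y,1)$ with $\mu>0$, and for normal $x$ with probit or logistic labels. They also hold for the noise free rule $y=\operatorname{sgn}(x-x_0)$ with normal $x$ and $x_0\neq0$, which is the unrealizable example of Meir & Merhav (1995).

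A *prediction rule* maps the signed examples in $\mathbb R^k$ to an odd function $g:\mathbb R^k\to[-1,1]$, the mean of its possibly randomized prediction. Its error is $\frac12-\frac12Eg(\xi)$. We call the rule *isotropic* if it commutes with orthogonal maps of $\mathbb R^k$. The Gibbs classifier and the vote at $\beta_k$ are isotropic. So are support vector machines and ridge logistic regression without intercept.

THEOREM 4. *For the perceptron under (18) there is $c>0$ such that eventually $\hat k\ge cn$. Moreover, for any choice of isotropic rules, one for each $n$ and $k$, the rule applied to the selected inputs eventually has error at least $\lambda^*+c$.*

PROOF. For a unit vector $w$, either $|w_1|$ or the norm of the other coordinates is at least $1/\sqrt2$. So $w\cdot\xi$ has a uniformly bounded density, and (15) holds. If $w$ makes an angle $\theta$ with the first axis $e_1$, then
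$$\lambda(w)=\Pr(M<0)+\int_0^\infty(q(t)-q(-t))\,\Phi(-t\cot\theta)\,dt .$$
This is strictly increasing in $\theta$. Hence $\lambda^*=\Pr(M<0)$, and Assumption 2 follows from (15). The same formula and (18) give (16) with $a(x)=x$ and $h^\pm=\pm1$. By Lemma 5, $\hat k\ge c_1n$ eventually, for some $c_1>0$.

Let $E_0$ denote expectation when $\xi$ is standard normal in $\mathbb R^k$. Put $\psi(t)=|q(t)-q(-t)|/(4\phi(t))$ and
$$\mathcal E_w(g)=E_0\big[\psi(w\cdot\xi)\,|g(\xi)-\operatorname{sgn}w\cdot\xi|\big].$$
Since $g$ is odd, its error is $\lambda^*+\mathcal E_{e_1}(g)$. If $w$ and $w'$ make an angle $\theta$, then
$$\mathcal E_w(g)+\mathcal E_{w'}(g)\ge2E_0\big[\min\{\psi(w\cdot\xi),\psi(w'\cdot\xi)\};\ \operatorname{sgn}w\cdot\xi\ne\operatorname{sgn}w'\cdot\xi\big].$$
The right hand side depends only on $\theta$. It is positive on $(0,\pi]$, and it is continuous because rotations act continuously on $L^1$. Given $\theta_0\in(0,1)$, there is thus $c>0$ such that $\{w:\mathcal E_w(g)<c\}$ lies in a cap of angle $\theta_0$, for every $k\ge2$ and every $g$.

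If the signed examples were standard normal, isotropy and (14) would therefore give $\Pr(\mathcal E_{e_1}(g)<c)\le\theta_0^{k-1}$. The true law has likelihood ratio $\prod_iq(M_i)/\phi(M_i)$ with respect to that one. Since $q$ is bounded and $EM^2<\infty$, the ratio is eventually at most $e^{Cn}$. The probability that this bound holds while $\mathcal E_{e_1}(g)<c$ for some $k\ge c_1n$ is at most
$$e^{Cn}\sum_{k\ge c_1n}\theta_0^{k-1}.$$
For small $\theta_0$ this is summable in $n$. $\square$

The particular code matters little here. Let $\hat t_k$ be the least frequency of training errors in $\mathcal H_k$. Consider any criterion which lies between $nH(\hat t_k)-o(n)$ and $nH(\hat t_k)+Ck\log(2+n/k)+o(n)$, uniformly in $k$. By (17), bounded differences and the VC inequality, it too selects at least $cn$ inputs. Theorem 4 therefore also covers normalized maximum likelihood, and the two-part code which names a dichotomy and lists its errors.

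## 6. The Low Noise Limit

We now compute what the criterion selects for the perceptron when the classes overlap only slightly. We let $n\to\infty$ first. Consider a family of margin densities $q$ indexed by a scale $\sigma\downarrow0$, with $\lambda^*=\Pr(M<0)$. Put
$$\ell=\log(1/\sigma),\qquad V=M/\sigma,\qquad\nu_\sigma(v)=\sigma q(\sigma v)/\lambda^*.$$
Thus $V$ has density $\lambda^*\nu_\sigma$.

ASSUMPTION 3. Each $q$ has finite variance and is nondecreasing on $(-\infty,1]$. As $\sigma\to0$, the functions $\nu_\sigma$ converge pointwise to a function $\nu$, and $\ell=o(\log(1/\lambda^*))$. For some constant $B$, $\nu_\sigma(v)\le Be^v$ for all $\sigma$ and $v$.

The limit $\nu$ is nondecreasing and $\int_{-\infty}^0\nu=1$, so $\nu(0)>0$. For two Gaussian classes, $q(t)=\phi(t-\mu)$, the assumption holds with $\sigma=1/\mu$ and $\nu(v)=e^v$.

For $r>0$ define

$$\kappa(r)=\int\nu(v)\,E(Z-rv)_+^2\,dv. \tag{19}$$

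Expressions of this form give the threshold of linear separability (Gardner, 1988; Candès & Sur, 2020; Deng, et al., 2022). The function $\kappa$ is finite and strictly convex, and it tends to infinity at both ends of $(0,\infty)$. Let $\kappa^*=\kappa(r^*)$ be its minimum. The equation $\kappa'(r^*)=0$ reads $\int\nu(v)\,v\,E(Z-r^*v)_+\,dv=0$. Gaussian integration by parts then gives

$$\kappa^*=\int\nu(v)\,E[Z(Z-r^*v)_+]\,dv=\int\nu(v)\,\Phi(-r^*v)\,dv>1. \tag{20}$$

The inequality holds because the last integral equals $1+\int_0^\infty(\nu(v)-\nu(-v))\Phi(-r^*v)\,dv$.

Let $k_{\rm sep}$ be the least $k$ for which $\mathcal H_k$ classifies the sample without error.

THEOREM 5. *Let Assumption 3 hold and let $\epsilon>0$. For all sufficiently small $\sigma$, each of the five ratios*
$$\frac{\hat k}{n\lambda^*},\qquad\frac{k_{\rm sep}}{n\lambda^*},\qquad\frac{\text{Gibbs error of }\hat Q}{\lambda^*},\qquad\frac{\text{error of the vote of }\hat Q}{\lambda^*},\qquad\frac{\hat L}{n\lambda^*\log(1/\sigma)}$$
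*eventually lies within $\epsilon$ of $\kappa^*$. For two Gaussian classes, $\kappa^*=e$.*

Write $N=n\lambda^*$. For $w=(\cos\theta,\,u\sin\theta)$ with $\|u\|=1$, put $r(w)=\sigma\cot\theta\in[-\infty,\infty]$. Let $\mathbf z_i$ consist of the irrelevant coordinates of the $i$th signed example $\xi_i$. Then $w\cdot\xi_i$ has the sign of $r(w)V_i+u\cdot\mathbf z_i$, and

$$\lambda(w)=\lambda^*\int\nu_\sigma(v)\,\Phi(-r(w)v)\,dv. \tag{21}$$

We need the following lemma, which is proved in Appendix B.

LEMMA 6. *Given $\eta_0>0$, there are $\eta\in(0,\eta_0)$ and $\zeta\in(0,1)$ such that for all small $\sigma$ the following holds eventually. If $w\in S^{k-1}$ has $w\cdot\xi_i<0$ for at most $\zeta N$ indices $i$, then $k\ge(\kappa^*-\eta_0)N$. If in addition $k\le(\kappa^*+4\eta)N$, then $|r(w)-r^*|<\eta_0$.*

PROOF OF THEOREM 5. Fix $0<\eta_0<\min(1,r^*)/2$, and take $\eta,\zeta$ from Lemma 6. Each assertion below holds eventually, for every sufficiently small fixed $\sigma$. The constants do not depend on $\sigma$.

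*Step 1: a short description.* By dominated convergence there is $\delta\in(0,\frac12)$ such that, for small $\sigma$,
$$\int\nu_\sigma(v)\,E\big(Z-r^*[v-\delta(|v|+1)]\big)_+^2\,dv<\kappa^*+\eta/2 .$$
Let $k=\lceil(\kappa^*+\eta)N\rceil$. Conditionally on the $V_i$, apply Lemma 7(i) of Appendix A with $b_i=r^*[V_i-\delta(|V_i|+1)]$. With the law of large numbers, it yields a vector $w_0=(1,\sigma u/r^*)\in\mathbb R^k$ such that $\|u\|\le1$ and
$$w_0\cdot\xi_i\ge\delta\sigma(|V_i|+1)\qquad\text{for all }i\le n.$$
In particular $k_{\rm sep}\le k$. Also $\|w_0\|^2\le2$. Since $EM^2<\infty$ and $k$ is proportional to $n$, we have $\max_i\|\xi_i\|\le2\sqrt k$.

Let $W\subset\mathbb R^k$ be the cone of weight vectors which make no error. The inequality of Šidák (1967) states that $\Pr(\bigcap_i\{|X_i|<a_i\})\ge\prod_i\Pr(|X_i|<a_i)$ for centered jointly normal $X_i$. Consequently the law $N(w_0,\sigma^2I/k)$ gives $W$ a mass of at least
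$$\prod_i\Pr\big(|Z|<\tfrac\delta2(|V_i|+1)\,\big|\,V_i\big)\ge e^{-C_\delta N}.$$
The last bound follows from the law of large numbers and $\nu_\sigma(v)\le Be^v$.

Next, $\|w\|^2/2\le\|w_0\|^2+\|w-w_0\|^2$. Hence for $\sigma^2\le\frac12$ the density of $N(0,I/k)$ is everywhere at least $\sigma^ke^{-2k}$ times that of $N(w_0,\sigma^2I/k)$. The former law induces the uniform prior, so
$$P_k(W)\ge\sigma^ke^{-2k-C_\delta N}.$$
Letting $\beta\to\infty$ in (1), we obtain

$$\hat L\le k(\ell+3)+C_\delta N+1\le(\kappa^*+2\eta)N\ell. \tag{22}$$

*Step 2: location of the posterior.* Let $\mathcal G$ be the set of pairs $(k,w)$ with $k\le(\kappa^*+4\eta)N$ and $\Lambda_n(w)\le\zeta N/2$. Its complement is covered by three sets.

(a) On $A_1=\{\Lambda_n>\zeta N/2\}$, inequality (2) gives
$$T(A_1)\le e^{-nH(\zeta\lambda^*/2)}\le e^{-(\zeta/2)N\log(1/\lambda^*)}.$$

(b) Let $A_2=\{r(w)\le\ell^{-2}\}$. Such a $w$ errs whenever $0<V\le\ell^2$ and $u\cdot\mathbf z<-1$. As $\nu_\sigma$ is nondecreasing on $[0,\ell^2]$ and $\nu(0)>0$, we have $\lambda(w)\ge c\lambda^*\ell^2$. For each $\beta\in[0,\infty]$ the expected likelihood of $w$ is
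$$\Big(\frac{1-\lambda(w)+\lambda(w)e^{-\beta}}{1+e^{-\beta}}\Big)^n\le\max\{1-\lambda(w),\tfrac12\}^n\le e^{-cN\ell^2},$$
where we used $\lambda^*\ell^2\to0$. The supremum in (11) is attained at one of $n+1$ fixed points of $[0,\infty]$, one for each value of $\Lambda_n$. Thus $ET(A_2)\le(n+1)e^{-cN\ell^2}$, and eventually $T(A_2)\le e^{-cN\ell^2/2}$.

(c) Let $A_3=\{r(w)>\ell^{-2},\ k>(\kappa^*+4\eta)N\}$. Here $\theta<\pi/2$ and $\tan\theta<\sigma\ell^2$. By (14),
$$T(A_3)\le(\sigma\ell^2)^{(\kappa^*+4\eta)N-1}.$$

Each of the three bounds is at most $e^{-(\kappa^*+3\eta)N\ell}$. For $A_1$ this uses $\ell=o(\log(1/\lambda^*))$. By (11) and (22), $\hat Q(\mathcal G)\to1$. Step 1 and Lemma 6 now give
$$(\kappa^*-\eta_0)N\le\hat k,\ k_{\rm sep}\le(\kappa^*+4\eta)N,\qquad|r(w)-r^*|<\eta_0\ \text{ on }\mathcal G.$$
By (14), the prior mass of $\mathcal G$ in model $\hat k$ is at most $(2\sigma/r^*)^{\hat k-1}$. Likelihoods are at most 1, so this mass is at least $e^{-\hat L}\hat Q(\mathcal G)$. Hence $\hat L\ge(\kappa^*-2\eta_0)N\ell$.

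*Step 3: the errors.* As $\sigma\to0$, the integral in (21) converges to $\int\nu(v)\Phi(-rv)\,dv$, uniformly in $r\ge r^*/2$. This limit is continuous in $r$, and by (20) it equals $\kappa^*$ at $r^*$. Since $\eta_0$ can be taken as small as we please, the claims for $\hat k$, $k_{\rm sep}$, $\hat L$ and the Gibbs error follow.

For the vote, rescale the members of $\mathcal G$ in model $\hat k$ as $w=(1,\sigma\mathbf v)$, so that $\|\mathbf v\|=1/r(w)$. The average of two of them has at most $\zeta N$ negative margins. By Lemma 6, the norms of $\mathbf v$, $\mathbf v'$ and $(\mathbf v+\mathbf v')/2$ are all within $C\eta_0$ of $1/r^*$. The parallelogram law gives $\|\mathbf v-\mathbf v'\|^2\le C\eta_0$. The two perceptrons disagree only if $V$ lies between $-\mathbf v\cdot\mathbf z$ and $-\mathbf v'\cdot\mathbf z$. Therefore
$$\rho(w,w')\le B\lambda^*E\big[|(\mathbf v-\mathbf v')\cdot\mathbf z|\,e^{|\mathbf v\cdot\mathbf z|+|\mathbf v'\cdot\mathbf z|}\big]\le C\lambda^*\sqrt{\eta_0}.$$
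The vote can differ from a fixed such $w$ only where at least half of the posterior does. By Markov's inequality this has probability at most $2C\lambda^*\sqrt{\eta_0}+2(1-\hat Q(\mathcal G))$. This proves the claim for the vote.

Finally, for $\nu(v)=e^v$ the substitution $t=Z/r-v$ in (19) gives
$$\kappa(r)=r^2\,Ee^{Z/r}\int_0^\infty t^2e^{-t}dt=2r^2e^{1/(2r^2)}.$$
Its minimum is $e$, attained at $r^2=\frac12$. $\square$

For two equally likely Gaussian classes the first model already contains the Bayes classifier, and it needs about $\lambda^*\log(1/\lambda^*)$ nats per label. The selected model needs only about $\frac e2\lambda^*\log\log(1/\lambda^*)$. It compresses better by an unbounded factor and errs $e$ times as often.

The factor $\kappa^*$ has no upper bound. Let $\nu$ equal $0$ below $-1/\delta$, equal $\delta$ on $[-1/\delta,0)$, and equal $1$ on $[0,\infty)$. Take $\lambda^*=e^{-1/\sigma}$, put $q(t)=(\lambda^*/\sigma)\nu(t/\sigma)$ for $t\le1$, and spread the remaining mass uniformly on $(1,2]$. Assumption 3 holds with $B=e^{1/\delta}$. Splitting (19) at $v=0$ gives $\kappa(r)\ge r^2/(3\delta^2)+c/r$, so $\kappa^*\ge c'\delta^{-2/3}$.

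## 7. Discussion

For unrealizable rules, the question of Meir & Merhav (1995) has a negative answer in the very models they studied. A large model pays about $\log\alpha/\alpha$ nats per example for its parameters. When the labels are ambiguous near the decision boundary, it gains much more than this by using irrelevant inputs to fit them. Theorem 1 shows that such a gain accompanies slow learning in any class of finite VC dimension with a prior satisfying (3). Theorem 5 shows that at low noise the process continues until almost every error has been fitted.

Our results concern codes built from the 0-1 loss with a single temperature. They make no claim about a correctly specified likelihood, such as the logistic one for two Gaussian classes. They are also compatible with the known remedy of letting the weight of the complexity term grow with $n$ (Zhu & Srebro, 2025; Zhu, et al., 2026). They show that some remedy is needed in the most ordinary problems.

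Two questions remain open. First, the constants in Theorems 3 and 4 may be small, and the limit in Theorem 5 may be approached slowly. It would be useful to know the selected dimension and its error at a fixed noise level. Second, Assumption 3 excludes nearly realizable rules on standard normal inputs, where an error and a parameter cost about the same number of nats. Theorem 4 shows that selection fails there, but we have not determined the limiting ratio of its error to the optimum.

## Appendix A

We use the comparison theorem of Gordon (1988) in the following form. Let $\mathbf Z$ be a standard normal matrix, and let $g,g'$ be independent standard normal vectors of matching dimensions. For compact sets $A,U$ of unit vectors and a continuous function $\varphi$,
$$E\min_{a\in A}\max_{u\in U}\,[a^T\mathbf Zu+\varphi(a,u)]\ge E\min_{a\in A}\max_{u\in U}\,[a\cdot g+u\cdot g'+\varphi(a,u)].$$
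Its application to the perceptron is due to Stojnic (2013). We include the version we need.

LEMMA 7. *Let $\mathbf Z$ be a standard normal $m\times j$ matrix, let $\mathbf b\in\mathbb R^m$, and put $S=\sum_iE(Z-b_i)_+^2$.*

*(i) The probability that no $u$ with $\|u\|\le1$ satisfies $\mathbf Zu+\mathbf b\ge0$ is at most $\exp[-\frac12(\sqrt j-\sqrt S-1)_+^2]$.*

*(ii) The probability that some $u$ with $\|u\|=1$ satisfies $\mathbf Zu+\mathbf b\ge0$ is at most $\exp[-\frac12(\sqrt S-\sqrt j-2-\|\mathbf b\|_\infty)_+^2]$.*

PROOF. Let $A$ be the set of nonnegative unit vectors in $\mathbb R^m$, and let $U=S^{j-1}$. For $v\in\mathbb R^m$,
$$\|v_+\|-|v_1|\le\max_{a\in A}a\cdot v\le\|v_+\|.$$
By the Gaussian Poincaré inequality, $E\|(g-\mathbf b)_+\|\in[\sqrt S-1,\sqrt S]$ and $E\|g'\|\in[\sqrt j-1,\sqrt j]$.

If the event in (i) occurs, the separation theorem shows that $X=\min_A\max_U a\cdot(\mathbf Zu+\mathbf b)$ is negative. Gordon's theorem gives $EX\ge\sqrt j-1-\sqrt S$.

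If the event in (ii) occurs, then $X'=\min_U\max_A[-a\cdot(\mathbf Zu+\mathbf b)]\le0$. Gordon's theorem, with the two sets interchanged, gives $EX'\ge\sqrt S-2-\|\mathbf b\|_\infty-\sqrt j$.

Both variables are 1-Lipschitz functions of $\mathbf Z$, so Gaussian concentration gives the two bounds. $\square$

## Appendix B

We prove Lemma 6. The vectors $\pm e_1$ eventually have more than $\zeta N$ negative margins for any fixed $\zeta<1$. We may therefore assume that $r(w)$ is finite.

Call an interval $R\subset\mathbb R$ *excluded at level* $\kappa'>0$ if there are a bounded interval $Y$ and a bounded measurable function $b(\cdot)$ on $Y$ such that
$$rv\le b(v)\quad(r\in R,\ v\in Y),\qquad\int_Y\nu(v)\,E(Z-b(v))_+^2\,dv>\kappa'.$$
We claim that there is then $\zeta>0$ such that, for small $\sigma$, eventually no $w$ with $k\le\kappa'N$ and $r(w)\in R$ has at most $\zeta N$ negative margins.

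Since the models are nested, take $k=\lfloor\kappa'N\rfloor$. Condition on the $V_i$ and let $\mathcal I=\{i\le n:V_i\in Y\}$. By dominated convergence and the law of large numbers, there are constants $C_1$ and $\kappa''>\kappa'$, independent of small $\sigma$, such that eventually
$$|\mathcal I|\le C_1N,\qquad\sum_{i\in\mathcal I}E\big[(Z-b(V_i))_+^2\,\big|\,V_i\big]\ge\kappa''N.$$
A vector $w$ of the stated kind satisfies $u\cdot\mathbf z_i+b(V_i)\ge0$ for all $i\in\mathcal I$ outside a set of size at most $\zeta N$. Removing such a set lowers the last sum by at most $C\zeta N$. By Lemma 7(ii), the remaining inequalities are solvable with probability at most $e^{-c_1N}$, where $c_1>0$ does not depend on $\zeta$ once $\zeta$ is small. There are at most $\exp[C_1NH(\zeta/C_1)]$ sets to remove. For small $\zeta$ the union bound is summable in $n$, which proves the claim.

It remains to cover the line by excluded intervals. Let $A$ be large.

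- The interval $(-\infty,1/A]$ is excluded at level $\kappa^*+4\eta_0$. Take $Y=[0,A]$ and $b=1$, so that the integral is at least $A\nu(0)E(Z-1)_+^2$.
- The interval $[A,\infty)$ is excluded at the same level. Take $Y=[-1,0]$ and $b(v)=Av$. The integral is at least $A^2\int_{-1}^0\nu(v)v^2dv$, which tends to infinity with $A$.
- Each $r_0\in[1/A,A]$ has a neighborhood $R$ which is excluded at any given level below $\kappa(r_0)$. Take $b(v)=\sup_{r\in R}rv$. As $Y$ increases to $\mathbb R$ and $R$ shrinks to $r_0$, the integral tends to $\kappa(r_0)$ by monotone convergence.

By compactness, finitely many intervals excluded at level $\kappa^*-\eta_0$ cover $\mathbb R$. (If this level is not positive, the first assertion of the lemma is empty.) Now choose $\eta<\eta_0$ so that $\kappa(r)>\kappa^*+4\eta$ whenever $r>0$ and $|r-r^*|\ge\eta_0$. Then finitely many intervals excluded at level $\kappa^*+4\eta$ cover $\{r\in\mathbb R:|r-r^*|\ge\eta_0\}$. Taking the smallest of the corresponding values of $\zeta$ proves both assertions. $\square$

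## References

Candès, E.J., & Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression, *Ann. Stat.*, 48:27–42.

Deng, Z., Kammoun, A., & Thrampoulidis, C. (2022). A model of double descent for high-dimensional binary linear classification, *Information and Inference*, 11:435–495.

Gardner, E. (1988). The space of interactions in neural network models, *J. Phys. A*, 21:257–270.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, Springer, Berlin.

Grünwald, P., & Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification, *Machine Learning*, 66:119–149.

Grünwald, P., & van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it, *Bayesian Analysis*, 12:1069–1103.

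Haussler, D., Kearns, M.J., & Schapire, R.E. (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension, *Machine Learning*, 14:83–113.

Kearns, M., Mansour, Y., Ng, A.Y., & Ron, D. (1997). An experimental and theoretical comparison of model selection methods, *Machine Learning*, 27:7–50.

Kim, J., & Pollard, D. (1990). Cube root asymptotics, *Ann. Stat.*, 18:191–219.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach Spaces*, Springer, Berlin.

Levin, E., Tishby, N., & Solla, S. (1990). A statistical approach to learning and generalization in layered neural networks, *Proc. IEEE*, 78:1568–1574.

Meir, R., & Merhav, N. (1995). On the stochastic complexity of learning realizable and unrealizable rules, *Machine Learning*, 19:241–261.

Rissanen, J. (1986). Stochastic complexity and modeling, *Ann. Stat.*, 14:1080–1100.

Schwartz, L. (1965). On Bayes procedures, *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 4:10–26.

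Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Stat. Assoc.*, 62:626–633.

Stojnic, M. (2013). Another look at the Gardner problem, arXiv:1306.3979.

Watanabe, S. (2010). Equations of states in singular statistical estimation, *Neural Networks*, 23:20–34.

Zhu, X., Ohannessian, M.I., & Srebro, N. (2026). Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification, arXiv:2603.22644.

Zhu, X., & Srebro, N. (2025). Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. In *Proceedings of the 38th Conference on Learning Theory*.
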